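\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\title{Weighted Winrate and Optimal Consumer Welfare at Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that consumers choose noisily among AI models, task by task, and that producers design their models to score well on a leaderboard. Donahue and Raghavan proved that a single, sufficiently powerful entrant serves consumers better when it is scored by weighted winrate than by winrate. We ask how powerful the entrant must be, and what happens when all producers are strategic. We find the exact threshold for one entrant, which is smaller than the known bound by a factor of at least the number of tasks. We then show that the pure equilibria of weighted winrate are \emph{exactly} the markets that maximize consumer welfare, whenever budgets are equal or producers do not outnumber tasks. This holds at every noise level, for a class of choice models that includes Bradley--Terry and probit. Under Bradley--Terry choice, we give an asymptotically tight price of anarchy for the remaining case. We also show that with many tasks, large budgets and no dominant producer, every equilibrium of winrate asymptotically loses at least a third of the optimal welfare. Finally, we give a mechanism that induces abstention and is optimal in every pure equilibrium for all budgets.
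\end{abstract}

\section{Introduction}

A consumer with access to several AI models can send each task to a different one. Her welfare then depends on how well the models complement each other, and on how reliably she can tell a good answer from a worse one. Producers respond to something else: the score that a leaderboard gives them. The standard score is \emph{winrate}, the probability of being picked.

Donahue and Raghavan \cite{DR} formalized this tension and proposed \emph{weighted winrate}, which multiplies the probability of being picked by the value of the answer. Their main guarantee \cite[Theorems 4 and 5]{DR} concerns one producer who enters a fixed market and divides total value $V$ among $T$ tasks. Let $a_1\le\dots\le a_T$ be the strengths of the incumbents on the tasks, measured by log-sum-exp. If $V>2Ta_T$, then winrate leads the entrant to spread its value over all tasks, weighted winrate leads it to specialize, and consumers strictly prefer the second outcome.

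This hypothesis asks for an entrant whose \emph{average} value is more than twice the best value of any incumbent on any task. At most one producer in a market can satisfy it, so the guarantee does not extend to rivals who respond to each other. It also leaves open whether some other score would do better. We study both issues.

\medskip\noindent\textbf{Contributions.}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:welfare} identifies the markets that are best for consumers. In Section~\ref{sec:entrant} we replace the hypothesis $V>2Ta_T$ by $V>a_1+a_2$, and show that below this threshold the two scores induce the same behavior (Theorem~\ref{thm:entrant}). In Section~\ref{sec:eq} all $N$ producers are strategic. Our main result, Theorem~\ref{thm:firstbest}, strengthens ``better than winrate'' to ``optimal'': if $N\le T$ or budgets are equal, the pure equilibria of weighted winrate coincide with the welfare maximizers. It also covers unequal budgets that are multiples of a common per-task cap. For arbitrary budgets and $N>T$, the price of anarchy is at most $\rho+3$, where $(\rho T)^\rho=N$, and the leading term is tight (Theorem~\ref{thm:poa}). Theorems~\ref{thm:strict} and~\ref{thm:gap} give conditions under which \emph{every} mixed equilibrium of winrate is strictly worse, and worse by a constant factor. In Section~\ref{sec:abstain} we answer the question, raised in \cite{DR}, of how to reward abstention in model creation (Theorem~\ref{thm:abstain}).

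\section{Model}\label{sec:model}

We use the model creation setting of \cite{DR}, and let all producers move simultaneously.

\medskip\noindent\textbf{Tasks and budgets:}
There are $T\ge2$ tasks and $N\ge2$ producers with budgets $V_1\ge\dots\ge V_N>0$. Producer $i$ chooses values $v_{it}\ge0$ with $\sum_t v_{it}\le V_i$. We write $V\e_t$ for the allocation with value $V$ on task $t$ and $0$ elsewhere. Until Section~\ref{sec:abstain}, a producer answers every task, even when its answer has value $0$. This is the pessimistic convention of \cite{DR}, since worthless answers still distract the consumer.

Some results allow benchmarks to saturate. In a \emph{capped} market we also require $v_{it}\le C_i$, where $V_i=m_iC_i$ for an integer $1\le m_i\le T$. Taking every $m_i=1$ gives the uncapped market. Markets are uncapped unless we say otherwise.

\medskip\noindent\textbf{Aggregation:}
Given answers with values $x=(x_1,\dots,x_n)$, the consumer picks answer $i$ with probability $p_i(x)$ and gets utility $u(x)=\sum_i x_ip_i(x)$. Bradley--Terry--Luce (BTL) choice with temperature $\beta>0$ has $p_i(x)\propto e^{x_i/\beta}$. Our main result holds for a wider class.

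\begin{definition}[Signal-based]\label{def:signal}
A choice function is signal-based if each answer of value $v$ independently emits a signal with distribution function $F_v$, and the consumer picks the highest signal. We require $F_v(z)$ to be continuous, strictly increasing in $z\in\mathbb R$, and strictly decreasing in $v$.
\end{definition}

This includes value plus i.i.d.\ noise with any positive density, such as probit. Taking $F_v(z)=\exp(-f(v)e^{-z})$ gives $p_i\propto f(x_i)$ for any positive, continuous, strictly increasing $f$, so it includes BTL. Since $p_i(x)=\int\prod_{j\ne i}F_{x_j}\,dF_{x_i}$, each $p_i$ is positive and strictly decreasing in each rival's value. The probabilities sum to one, so for $n\ge2$ each $p_i$ is strictly increasing in $x_i$.

\medskip\noindent\textbf{Welfare and objectives:}
Let $p_{it}$ be the probability that producer $i$ is picked on task $t$. Its \emph{winrate} is $\sum_tp_{it}$, and its \emph{weighted winrate} is $\sum_tv_{it}p_{it}$. Each objective defines a game, and equilibrium means Nash equilibrium. Mixed equilibria include pure ones and are evaluated in expectation. Consumer welfare is $W=\sum_{i,t}v_{it}p_{it}$, and $\OPT$ is its maximum over feasible profiles. The best answers on the $T$ tasks can be attributed to at most $T$ producers, so
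\begin{equation}\label{eq:star}
W\le\sum_t\max_iv_{it}\le V^*:=V_1+\dots+V_{\min(N,T)}.
\end{equation}

\section{Related work}

\noindent\textbf{Leaderboard incentives:}
The closest work is \cite{DR}. We use three of its ingredients: that weighted winrate rewards specialization, the winrate best response on two tasks, and a formula for the welfare added by an entrant. Raman, Fang and Chen \cite{RFC} study equilibria of pairwise winrate competition under diminishing returns. They characterize when capability profiles become similar, whereas we compare scores by the welfare of an aggregating consumer. Wei, Shi and Zhang \cite{WSZ} study equilibria and welfare when platforms select from a finite set of generative models.

\medskip\noindent\textbf{Competition among content creators:}
In recommender systems, the counterparts of winrate and weighted winrate are called exposure \cite{Hron} and engagement. Acharya et al.\ \cite{AVWZ} study an engagement game with equal $\ell_1$ budgets, which is very close to our weighted winrate game. They show that producers target a single feature at equilibrium, and derive a balance condition for equilibria under proportional choice. They examine user utility experimentally. Our addition in the equal-budget case is that equilibria are globally optimal. Yao et al.\ \cite{Yao} bound the price of anarchy of engagement rewards by $2$, and give instances where exposure does much worse. They count the choice noise as part of utility, which makes welfare monotone and submodular. Here noise is a mistake and welfare is not monotone \cite{DR}, and Theorem~\ref{thm:poa} shows that no constant bound holds.

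\medskip\noindent\textbf{Contests and load balancing:}
The winrate game is a multiplayer Colonel Blotto game \cite{BEJ} with a logit contest function. The link between such games and all-pay auctions is well known \cite{Roberson}, and Vu, Loiseau and Silva \cite{VLS} construct approximate equilibria for two-player logit versions. We need a statement about all equilibria, which we get by combining a duality gap argument in the style of \cite{AE} with the classification of Baye, Kovenock and de Vries \cite{BKV}. Under BTL, the pure equilibria of weighted winrate are those of a selfish load balancing game \cite{Fotakis}, although our welfare objective is different.

\section{Aggregation and optimal welfare}\label{sec:welfare}

We first set incentives aside and ask which market is best. Specialization is optimal for a single entrant that can abstain \cite[Lemma 4]{DR}. Here we optimize all models jointly, and none can abstain. Proofs are in Appendix~\ref{app:welfare}.

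\medskip\noindent\textbf{A single task:}
Fix $C>0$. Let $q(k)$ be the probability that the consumer picks an answer of value $C$ when $k$ answers have value $C$ and $N-k$ have value $0$. Although $u$ need not be monotone or concave, it lies below a function that is both. This function is built from level sets, as in the Lov\'asz extension \cite{Lovasz}.

\begin{restatable}{lemma}{lemlevel}\label{lem:level}
For signal-based choice and $x\in[0,C]^N$, let $n_\theta(x)=|\{i:x_i>\theta\}|$. Then $u(x)\le\int_0^Cq(n_\theta(x))\,d\theta$. The inequality is strict if $x\notin\{0,C\}^N$ and the entries of $x$ are not all equal.
\end{restatable}

\begin{restatable}{lemma}{lemconcave}\label{lem:concave}
For signal-based choice, $q$ is strictly increasing and strictly concave on $\{0,\dots,N\}$.
\end{restatable}

\noindent\textbf{The whole market:}
Call a profile \emph{balanced} if each producer $i$ has value $C_i$ on exactly $m_i$ tasks and $0$ elsewhere, and the counts $k_t=|\{i:v_{it}>0\}|$ differ by at most one. Balanced profiles exist: deal the tasks to the producers in cyclic order.

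\begin{restatable}{theorem}{thmopt}\label{thm:opt}
Consider a capped market with signal-based choice. Suppose that either (a) $\sum_im_i\le T$, or (b) all caps are equal. Then a profile maximizes consumer welfare if and only if it is balanced.
\end{restatable}

In an uncapped market, (a) says that $N\le T$, with arbitrary budgets, and (b) says that budgets are equal, with arbitrary $N$. In both cases the set of optimal markets does not depend on the noise.

\section{Incentivizing a single entrant}\label{sec:entrant}

We now turn to incentives, starting with one producer. Proofs are in Appendix~\ref{app:entrant}.

\medskip\noindent\textbf{Best responses:}
The next lemma is essentially \cite[Lemmas 5 and 6]{DR}; see also \cite{AVWZ}. We state it in the form we need.

\begin{restatable}{lemma}{lembr}\label{lem:br}
In a capped market with signal-based choice, fix possibly mixed strategies for the rivals of producer $i$. Let $P_t(x)$ be the probability that $i$ is picked on task $t$ with value $x$. The weighted winrate best responses are exactly the allocations with value $C_i$ on $m_i$ tasks of largest $P_t(C_i)$, and $0$ elsewhere.
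\end{restatable}

\noindent\textbf{Effects on welfare:}
Suppose that each task has at least one fixed incumbent answer, and that choice is BTL. Let $u_t$ be the consumer's utility on task $t$ before entry, and let $a_t=\beta\log\sum_je^{v_{jt}/\beta}$, where the sum is over incumbent answers. Number the tasks so that $a_1\le\dots\le a_T$. By Lemma~\ref{lem:br}, an entrant with budget $V$ maximizes weighted winrate by playing $V\e_s$ with $a_s=a_1$.

\begin{restatable}{theorem}{thmentrant}\label{thm:entrant}
Consider an entrant with budget $V>0$ under BTL choice.
\begin{enumerate}[(a)]
\item If $V\le a_1+a_2$, every weighted winrate best response is also a winrate best response. If $V<a_1+a_2$, the two sets of best responses are equal.
\item If $V>a_1+a_2$, every winrate best response $y$ is supported on a set $A$ of at least two tasks, with $a_s\le a_t$ for $s\in A$ and $t\notin A$. It wins each task in $A$ with the same probability, which exceeds $1/2$. For every $s\in A$ with $a_s=a_1$, the weighted winrate best response $V\e_s$ gives strictly higher consumer welfare than $y$.
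\end{enumerate}
\end{restatable}

Unless $a_1=a_2=a_3$, the set $A$ contains every weakest task. Then every weighted winrate best response beats every winrate best response once $V>a_1+a_2$. If three or more tasks tie, the same holds provided the weighted winrate entrant breaks the tie in the consumer's favor. Under the hypothesis $V>2Ta_T$ of \cite{DR}, the set $A$ contains all tasks, so ties are irrelevant and we recover their theorem. The new threshold is smaller by a factor of at least $T$, and part (a) shows that it cannot be lowered.

\section{Incentivizing competing producers}\label{sec:eq}

Now all $N$ producers respond to the score. Proofs are in Appendix~\ref{app:eq}.

\medskip\noindent\textbf{Equilibria of weighted winrate:}
A producer that maximizes weighted winrate ignores the value of the answers it displaces, so one might expect some loss at equilibrium. Our main result is that in the markets of Theorem~\ref{thm:opt} there is none.

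\begin{restatable}{theorem}{thmfirstbest}\label{thm:firstbest}
Consider a capped market with signal-based choice, in which either $\sum_im_i\le T$ or all caps are equal. Then weighted winrate has a pure equilibrium, and a profile is a pure equilibrium if and only if it maximizes consumer welfare. In particular, this holds in every uncapped market with $N\le T$ or with equal budgets.
\end{restatable}

In these markets, as long as every model answers every task, no score can improve on the pure equilibria of weighted winrate, under any solution concept.

The uncapped case left open has unequal budgets and $N>T$. Here a crowd of weak specialists can distract the consumer from a strong model. The next theorem determines how much this can cost.

\begin{restatable}{theorem}{thmpoa}\label{thm:poa}
Suppose that choice is BTL and $N\ge T$, and let $\rho\ge1$ solve $(\rho T)^\rho=N$. For all budgets, weighted winrate has a pure equilibrium, and every pure equilibrium satisfies
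\[
W\ge V^*-T\beta\log N\qquad\text{and}\qquad W\ge\frac{\OPT}{\rho+3}.
\]
Conversely, along any sequence of pairs $(N,T)$ with $\rho\to\infty$, there are budgets and profiles with $\OPT/W\ge(1-o(1))\rho$ that are pure equilibria of both weighted winrate and winrate.
\end{restatable}

The price of anarchy over pure equilibria is therefore bounded when $N$ is polynomial in $T$, and equals $(1+o(1))\log N/\log\log N$ for fixed $T$.

\medskip\noindent\textbf{Comparison with winrate:}
Under BTL, the winrate game has continuous payoffs and compact strategy sets, so it has mixed equilibria \cite{Glicksberg}. The following is an equilibrium version of the comparison in \cite{DR}. We set $V_{N+1}=0$.

\begin{restatable}{theorem}{thmstrict}\label{thm:strict}
Under BTL choice, every pure equilibrium of weighted winrate has strictly higher consumer welfare than every mixed equilibrium of winrate if either
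\begin{enumerate}[(a)]
\item $N<T$ and $V_N>2\beta\log(N-1)$, or
\item $N\ge T$, $V_1>V_T+V_{T+1}$, and $\beta$ is sufficiently small given $T$ and the budgets.
\end{enumerate}
\end{restatable}

Some condition on budgets is needed in each case. Suppose that all budgets equal $V$, and apply Theorem~\ref{thm:entrant}(a) to each producer in a balanced profile. We always have $a_t\ge\beta\log(N-1)$, and if $N\ge T$ we also have $a_2\ge V$. So this optimal profile is a winrate equilibrium if $V\le2\beta\log(N-1)$ or $N\ge T$. In particular, the threshold in (a) is exact for equal budgets.

When there are many tasks and budgets are large compared with $\beta T$, the gap is a constant fraction of welfare, and it holds for mixed equilibria of both games.

\begin{restatable}{theorem}{thmgap}\label{thm:gap}
Fix $N$ and shares $s_1\ge\dots\ge s_N>0$ that sum to one. Let $V_i=s_iS$ and let choice be BTL. As $T\to\infty$ and $S/(\beta T)\to\infty$, every mixed equilibrium of weighted winrate has welfare $(1-o(1))S$, while every mixed equilibrium of winrate has welfare at most
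\[
\left(\max\left\{\frac23,\ \frac{1+s_1}{2}\right\}+o(1)\right)S.
\]
For $N=2$, every mixed equilibrium of winrate has welfare $(s_1+s_2/3+o(1))S$.
\end{restatable}

If no producer holds more than a third of the total budget, then switching to weighted winrate multiplies welfare by at least $3/2-o(1)$, whichever equilibria are played. For two equal producers the factor tends to exactly $3/2$. The reason is that winrate turns each task into an all-pay auction, in which the value spent on losing answers does nothing for the consumer.

\section{Incentivizing abstention}\label{sec:abstain}

The loss in Theorem~\ref{thm:poa} comes from answers that the consumer would rather not see. Weighted winrate is never negative, so it cannot discourage them, and \cite{DR} asks for a mechanism that does. We now let a producer abstain on any task, in which case it is not picked and scores $0$ there. An unanswered task gives utility $0$. Let $u_t^{-i}$ be the consumer's utility on task $t$ when producer $i$'s answer is removed.

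\begin{definition}[Margin-weighted winrate]
Producer $i$ scores $\sum_t(1+v_{it})\,p_{it}\,(v_{it}-u_t^{-i})$, where the sum is over the tasks it answers.
\end{definition}

Under BTL, $u_t^{-i}$ is the average value of the picked answer given that it is not $i$'s, so this score uses the same data as weighted winrate. The factor $p_{it}(v_{it}-u_t^{-i})$ is then $i$'s marginal contribution to welfare, a classical reward \cite{Groves,Vetta}. That reward alone admits bad equilibria. With two tasks and budgets $2$ and $1$, the first producer can play $(1,1)$ while the second abstains, giving welfare $2$ instead of $3$. The factor $1+v_{it}$ removes such equilibria. The proof of the following theorem is in Appendix~\ref{app:abstain}.

\begin{restatable}{theorem}{thmabstain}\label{thm:abstain}
For all $N$, $T$ and budgets, and every signal-based choice function, margin-weighted winrate has a pure equilibrium, and every pure equilibrium has welfare $V^*$. Under BTL choice, every best response of a single entrant to fixed incumbents also maximizes consumer welfare.
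\end{restatable}

By \eqref{eq:star}, a planner who controlled every producer and had a perfect router could not do better. The mechanism does not need to know the budgets.

\section{Future directions}

We have shown that the advantage of weighted winrate begins at an exact threshold for one entrant, and that in broad classes of markets its pure equilibria are optimal. Several questions remain. Our exact optimality results concern pure equilibria. Producers who randomize can land on the same task, and we bound that loss only when tasks are plentiful. For $N\ge3$ we have not determined the best constant in Theorem~\ref{thm:gap}. Our equilibrium results also assume equally important tasks, linear budgets and no fixed incumbents, and we do not treat the model replacement setting of \cite{DR}. It would be useful to know which scores remain optimal under the production functions of \cite{RFC}.

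\begin{thebibliography}{99}
\bibitem{AVWZ} K. Acharya, V. Vangala, J. Wang and J. Ziani. Producers equilibria and dynamics in engagement-driven recommender systems. arXiv:2401.16641, 2024.
\bibitem{AE} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research} 1, 1976.
\bibitem{BKV} M. R. Baye, D. Kovenock and C. G. de Vries. The all-pay auction with complete information. \emph{Economic Theory} 8:291--305, 1996.
\bibitem{BEJ} E. Boix-Adser\`a, B. L. Edelman and S. Jayanti. The multiplayer Colonel Blotto game. arXiv:2002.05240, 2020.
\bibitem{DR} K. Donahue and M. Raghavan. Impacts of aggregation on model diversity and consumer utility. arXiv:2602.23293, 2026.
\bibitem{Fotakis} D. Fotakis, S. Kontogiannis, E. Koutsoupias, M. Mavronicolas and P. Spirakis. The structure and complexity of Nash equilibria for a selfish routing game. \emph{ICALP}, 2002.
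\bibitem{Glicksberg} I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS} 3, 1952.
\bibitem{Groves} T. Groves. Incentives in teams. \emph{Econometrica} 41, 1973.
\bibitem{Hron} J. Hron, K. Krauth, M. I. Jordan, N. Kilbertus and S. Dean. Modeling content creator incentives on algorithm-curated platforms. arXiv:2206.13102, 2022.
\bibitem{Lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.
\bibitem{RFC} N. Raman, F. Fang and Y. Chen. Strategic competition and convergence in LLM leaderboards. arXiv:2611.09780, 2026.
\bibitem{Roberson} B. Roberson. The Colonel Blotto game. \emph{Economic Theory} 29, 2006.
\bibitem{Vetta} A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. \emph{FOCS}, 2002.
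\bibitem{VLS} D. Q. Vu, P. Loiseau and A. Silva. Approximate equilibria in generalized Colonel Blotto and generalized Lottery Blotto games. arXiv:1910.06559, 2019.
\bibitem{WSZ} X. Wei, M. Shi and X. Zhang. Market games for generative models: Equilibria, welfare, and strategic entry. arXiv:2602.17787, 2026.
\bibitem{Yao} F. Yao, C. Li, D. Nekipelov, H. Wang and H. Xu. How bad is top-$K$ recommendation under competing content creators? arXiv:2302.01971, 2023.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:welfare}}\label{app:welfare}

\lemlevel*
\begin{proof}
For $0<\theta<C$, let $A_\theta=\{i:x_i>\theta\}$. Then $u(x)=\int_0^C\sum_{i\in A_\theta}p_i(x)\,d\theta$. Fix $\theta$. Raising a value in $A_\theta$ to $C$ lowers the probability of every answer outside $A_\theta$. Lowering a value outside $A_\theta$ to $0$ raises the probability of every answer in $A_\theta$. Making all these changes shows that $\sum_{i\in A_\theta}p_i(x)\le q(|A_\theta|)$.

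If $x\notin\{0,C\}^N$, at least one value changes, so this inequality is strict whenever $1\le|A_\theta|\le N-1$. That is the case for all $\theta$ strictly between $\min_ix_i$ and $\max_ix_i$.
\end{proof}

\lemconcave*
\begin{proof}
Let $r(z)=F_C(z)/F_0(z)\in(0,1)$. The probability of picking an answer of value $0$ is
\[
1-q(k)=\int(N-k)\,r(z)^k\,F_0(z)^{N-1}\,dF_0(z).
\]
For fixed $r\in(0,1)$, the sequence $(N-k)r^k$ is strictly decreasing on $\{0,\dots,N\}$. Its second difference at $1\le k\le N-1$ is $r^{k-1}\big[(N-k)(1-r)^2+1-r^2\big]>0$. Integrating proves both claims.
\end{proof}

\thmopt*
\begin{proof}
(a) Let $\bar p_i$ be the probability that an answer of value $C_i$ is picked over $N-1$ answers of value $0$. In every profile,
\begin{equation}\label{eq:solo}
\sum_tv_{it}p_{it}\le V_i\bar p_i.
\end{equation}
Equality holds exactly when $i$ has value $C_i$ on $m_i$ tasks where all rivals have value $0$. Since $\sum_im_i\le T$, equality holds for every $i$ exactly in the balanced profiles. Summing \eqref{eq:solo} over $i$ proves the claim.

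(b) Let $C$ be the common cap and $\bar m=\sum_im_i/T$. Choose $k\in\{0,\dots,N-1\}$ with $k\le\bar m\le k+1$, and let $\ell$ be the affine function that agrees with $q$ at $k$ and $k+1$. By Lemma~\ref{lem:concave}, $\ell$ is strictly increasing, and $q(n)<\ell(n)$ for all other $n\in\{0,\dots,N\}$. Write $x^t$ for the values on task $t$. Since $\int_0^Cn_\theta(x^t)\,d\theta=\sum_iv_{it}$, Lemma~\ref{lem:level} gives
\[
W\le\sum_t\int_0^Cq(n_\theta(x^t))\,d\theta
\le\sum_t\int_0^C\ell(n_\theta(x^t))\,d\theta
=TC\,\ell\left(\frac{\sum_{i,t}v_{it}}{TC}\right)\le TC\,\ell(\bar m).
\]
A balanced profile attains equality throughout.

Conversely, suppose that equality holds throughout. Then all budgets are spent, and $n_\theta(x^t)\in\{k,k+1\}$ for almost every $\theta$. Suppose that some $x^t$ has an entry in $(0,C)$. By the strict part of Lemma~\ref{lem:level}, all entries of $x^t$ are equal. Then $n_\theta(x^t)$ takes the values $0$ and $N\ge2$ on intervals of positive length, a contradiction. So all values lie in $\{0,C\}$ and all counts lie in $\{k,k+1\}$, and the profile is balanced.
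\end{proof}

\section{Proofs for Section~\ref{sec:entrant}}\label{app:entrant}

\lembr*
\begin{proof}
We have $\sum_tx_tP_t(x_t)\le\sum_tx_tP_t(C_i)$, with equality exactly when every $x_t\in\{0,C_i\}$. The right side is linear with positive coefficients. Its maximum over the feasible set is $C_i$ times the sum of the $m_i$ largest coefficients, and the allocations in $\{0,C_i\}^T$ that attain it are the stated ones.
\end{proof}

Under BTL, dividing $\beta$ and all values by a common factor only changes units. For the rest of this appendix take $\beta=1$. Let $\sigma(d)=1/(1+e^{-d})$. An entrant playing $y$ wins task $t$ with probability $\sigma(d_t)$, where $d_t=y_t-a_t$ is its \emph{lead}. Note that $a_t\ge u_t\ge0$. The next lemma is the two-task analysis of \cite{DR}, with a short proof.

\begin{lemma}\label{lem:pair}
Fix two tasks $s,t$, and redistribute the value $y_s+y_t$ between them to maximize winrate. This does not change $d_s+d_t$.
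\begin{enumerate}[(i)]
\item If $d_s+d_t>0$, the unique optimum has $d_s=d_t$, and both of its values are positive.
\item If $d_s+d_t=0$, all splits are optimal.
\item If $d_s+d_t<0$, the optimal splits put everything on the task with smaller $a$, or on either task if they tie.
\end{enumerate}
\end{lemma}
\begin{proof}
With $c=(d_s+d_t)/2$, we have the identity
\[
\sigma(d_s)+\sigma(d_t)=1+\frac{\sinh c}{\cosh c+\cosh((d_s-d_t)/2)}.
\]
If $c>0$, this is largest at $d_s=d_t=c$, which gives the positive values $a_s+c$ and $a_t+c$. If $c=0$, it is constant. If $c<0$, it is strictly increasing in $|d_s-d_t|=|y_s-y_t+a_t-a_s|$, which is largest exactly at the stated splits.
\end{proof}

\thmentrant*
\begin{proof}
Every best response spends the whole budget. Call a pair of tasks positive, zero or negative according to the sign of $d_s+d_t$.

(a) If $V\le a_1+a_2$, no allocation has a positive pair. By Lemma~\ref{lem:pair}, moving the value of each task in turn to a fixed weakest task $s$ never lowers winrate. So $V\e_s$ is a winrate best response. If $V<a_1+a_2$, every pair is negative, and part (iii) of the lemma shows that there are no others.

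(b) We first show that $y$ has a positive pair. Suppose not. By Lemma~\ref{lem:pair}(iii), every pair within the support of $y$ is a zero pair. If the support contains three tasks, all three leads are $0$. Moving a little value from the first to the second then gives another best response, in which the second and third form a positive pair with unequal leads. This contradicts Lemma~\ref{lem:pair}(i). So the support is a single task or a zero pair, and by merging we obtain a best response $V\e_s$. A best response supported on one task has no positive pair, by Lemma~\ref{lem:pair}(i). Hence moving everything from $s$ to task $1$ does not lower winrate, and $V\e_1$ is a best response. But under $V\e_1$ we have $d_1+d_2=V-a_1-a_2>0$, a contradiction.

So two tasks have a common lead $d>0$. Let $A$ be the set of all tasks with lead $d$, and take $s\in A$ and $t\notin A$. The pair $s,t$ is not positive, because its leads differ. If it were a zero pair, we could move a little value from $s$ to $t$ and obtain a best response in which $s$ and another member of $A$ form a positive pair with unequal leads. So the pair is negative. Since $y_s>0$, Lemma~\ref{lem:pair}(iii) gives $y_t=0$ and $a_s\le a_t$. This proves the claimed structure, with common winning probability $p=\sigma(d)>1/2$.

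It remains to compare welfare. If the entrant is not picked, the consumer chooses among the incumbents as before. So, as observed in \cite{DR}, an answer of value $x$ changes utility on task $t$ by $\sigma(x-a_t)(x-u_t)$. Take $s\in A$. Both $V\e_s$ and $y$ have value $0$ outside $A$, so
\begin{align*}
W(V\e_s)-W(y)
&=\sigma(V-a_s)(V-u_s)-\sum_{t\in A\setminus\{s\}}\sigma(-a_t)u_t-p\Big(V-\sum_{t\in A}u_t\Big)\\
&=\big(\sigma(V-a_s)-p\big)(V-u_s)+\sum_{t\in A\setminus\{s\}}\big(p-\sigma(-a_t)\big)u_t.
\end{align*}
The first term is positive because $V>y_s>a_s\ge u_s$. The others are nonnegative because $p>1/2\ge\sigma(-a_t)$.
\end{proof}

\section{Proofs for Section~\ref{sec:eq}}\label{app:eq}

\thmfirstbest*
\begin{proof}
By Theorem~\ref{thm:opt}, it suffices to show that the pure equilibria are the balanced profiles. By Lemma~\ref{lem:br}, we need only consider profiles in which each producer $i$ has value $C_i$ on $m_i$ tasks, which we say it occupies.

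Suppose that $\sum_im_i\le T$. The rivals of $i$ leave at least $m_i$ tasks unoccupied, so $i$ can attain the bound \eqref{eq:solo}. The profile is therefore an equilibrium exactly when every producer attains this bound, that is, when it is balanced.

Suppose that all caps equal $C$. The probability that an answer of value $C$ is picked is strictly decreasing in the number of rivals occupying the task. By Lemma~\ref{lem:br}, producer $i$ is best responding exactly when $k_s-1\le k_t$ for every task $s$ that it occupies and every task $t$ that it does not. This holds in a balanced profile. If $k_s\ge k_t+2$ for some $s,t$, then some producer occupies $s$ but not $t$, and the condition fails.
\end{proof}

The remaining proofs use BTL choice. The entropy of the choice distribution on $N$ answers equals $\log\sum_ie^{x_i/\beta}-u(x)/\beta$ and is at most $\log N$. Hence
\begin{equation}\label{eq:entropy}
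u(x)\ge\beta\log\sum_ie^{x_i/\beta}-\beta\log N\ge\max_ix_i-\beta\log N.
\end{equation}

\thmpoa*
\begin{proof}
Take $\beta=1$. By Lemma~\ref{lem:br}, in a pure equilibrium each producer $i$ spends its budget on one task $t(i)$. Give $i$ the weight $w_i=e^{V_i}-1$. Let the load $L_t$ be the total weight on task $t$, and let $L=\min_tL_t$. Then $\sum_ie^{v_{it}}=N+L_t$, and such a profile is an equilibrium exactly when
\begin{equation}\label{eq:load}
L_{t(i)}-w_i\le L\qquad\text{for all }i.
\end{equation}
An assignment that minimizes $\sum_tL_t^2$ satisfies \eqref{eq:load}, so a pure equilibrium exists. Fix any pure equilibrium.

\emph{Additive bound.} For $j\le T$, the $j$th largest load is at least $w_j$. This is clear if producers $1,\dots,j$ are on different tasks. If two of them share a task, then \eqref{eq:load} gives $L\ge w_j$. By \eqref{eq:entropy}, the task with the $j$th largest load has utility at least $\log(N+w_j)-\log N\ge V_j-\log N$. Summing over $j$ gives the bound.

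\emph{Multiplicative bound.} No task is empty: otherwise $L=0$ and, as $N\ge T$, two producers share a task, contrary to \eqref{eq:load}. Let $\kappa=1+L/N>1$. By \eqref{eq:solo}, producer $i$ contributes at most $h_i=V_ie^{V_i}/(N+w_i)$ to welfare in any profile. By \eqref{eq:load}, it contributes at least $V_ie^{V_i}/(\kappa N+w_i)\ge h_i/\kappa$ in the equilibrium. So $\OPT\le\kappa W$, and we may assume that $\kappa\ge\rho+2$.

A producer with $w_i>L$ is alone on its task, since anyone sharing it would violate \eqref{eq:load}. It therefore contributes exactly $h_i$ in the equilibrium. Every other producer has $V_i\le\log(1+L)\le\log(\kappa N)$, so in any profile these producers together contribute at most $\log(\kappa N)$ per task. Thus
\begin{equation}\label{eq:optupper}
\OPT\le W+T\log(\kappa N).
\end{equation}
The $k_t$ producers on task $t$ have $\sum e^{V_i}=L_t+k_t$. By convexity of $y\log y$, the utility on this task is
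\[
\frac{\sum_{i:t(i)=t}V_ie^{V_i}}{N+L_t}\ge\frac{L_t+k_t}{N+L_t}\log\left(1+\frac{L_t}{k_t}\right)\ge\left(1-\frac1\kappa\right)\log\left(1+\frac L{k_t}\right).
\]
The last expression is convex in $k_t$, and the $k_t$ have average $N/T$. So $W\ge T(1-1/\kappa)H$, where $H=\log(1+(\kappa-1)T)$. Now $H\ge\log\kappa$ and $H\ge\log(\rho T)=(\log N)/\rho$, so $\log(\kappa N)\le(1+\rho)H$. By \eqref{eq:optupper},
\[
\frac{\OPT}{W}\le1+\frac{\kappa}{\kappa-1}(1+\rho)\le\rho+3.
\]

\emph{Tightness.} Let $\rho\to\infty$, so that $N\to\infty$ and $T=N^{o(1)}$. Put $D=\log(T\log N)$, which tends to infinity and is $o(\log N)$. From $\rho\log(\rho T)=\log N$ we get, in turn, $\rho\le\log N$, $\log(\rho T)\le D$, $\rho\ge(\log N)/D$, and $\log(\rho T)\ge D-\log D$. Hence $\rho=(1+o(1))(\log N)/D$.

Take $T$ strong producers with budget $\log(DN)$ and $N-T$ weak producers with budget $\log(DT\log N)=D+\log D$. For large $N$ the weak budget is the smaller one. Put one strong producer on each task and spread the weak ones as evenly as possible. Loads differ by at most the smallest weight, so \eqref{eq:load} holds. All budgets are below $2\log(N-1)$, so by Theorem~\ref{thm:entrant}(a) this profile is also a winrate equilibrium.

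Each load is at least $(1-o(1))DN\log N$. So each strong producer contributes at most $1+o(1)$, and the weak producers contribute at most $D+\log D$ per task. This gives $W\le(1+o(1))TD$. If instead the weak producers have value $0$ everywhere, each strong producer is picked on its task with probability at least $D/(D+1)$. So $\OPT\ge(1-o(1))T\log N$, as required.
\end{proof}

\thmstrict*
\begin{proof}
(a) By Theorem~\ref{thm:firstbest}, it suffices to show that no mixed winrate equilibrium has welfare $\OPT$. Suppose that one does. By Theorem~\ref{thm:opt}, the producers almost surely spend their budgets on distinct single tasks. Their choices are independent, so the sets of tasks that they use with positive probability are disjoint. As $N<T$, either one of these sets has two tasks or some task is unused. In both cases some producer $i$ plays $V_i\e_s$ with positive probability, while its rivals almost surely have value $0$ on $s$ and on a second task $t$. On these two tasks it faces $a_s=a_t=\beta\log(N-1)$, and $V_i>a_s+a_t$. By Lemma~\ref{lem:pair}(i), splitting its budget is strictly better, a contradiction.

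(b) Suppose not. By Theorem~\ref{thm:poa}, there are temperatures $\beta_n\to0$ and mixed winrate equilibria $\mu^n$ whose welfare tends to $V^*$. Pass to a subsequence along which $\mu^n$ converges weakly to a product measure $\mu$. The function $\sum_t\max_iv_{it}$ is continuous, so by \eqref{eq:star} it equals $V^*$ on the whole support of $\mu$.

For a profile in this support, choose a producer of highest value on each task and call it the leader. Equality in the second inequality of \eqref{eq:star} forces the leaders to be $T$ distinct producers with budgets $V_1,\dots,V_T$, each spending everything on the task it leads. All other producers have budgets at most $V_{T+1}$, so producer $1$ is a leader. It trails by at least $V_T$ on $T-1$ tasks. By weak convergence, its winrate under $\mu^n$ is at most $1+o(1)$.

Fix a point $V_1\e_s$ in the support of producer $1$'s limiting strategy. The support of $\mu$ is a product set, so the description above applies to this point together with almost every play of the rivals. Thus, almost surely, the best rival value on $s$ is at most $V_{T+1}$, and the best rival value on some other task is $V_T$. Choose $t\ne s$ for which the latter has probability at least $1/(T-1)$. Let $\delta=(V_1-V_T-V_{T+1})/2>0$, and let producer $1$ put $V_{T+1}+\delta$ on $s$ and $V_T+\delta$ on $t$. Against $\mu^n$, this has winrate at least $1+1/(T-1)-o(1)$, a contradiction.
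\end{proof}

\subsection{Winrate and all-pay auctions}

In an all-pay auction with prizes $b_1\ge\dots\ge b_N>0$, each bidder $i$ pays its bid $x_i\ge0$, and receives $b_i$ if its bid is highest. Ties are broken uniformly. We use the following facts from \cite[Theorems 1--3]{BKV}. In every mixed equilibrium:
\begin{itemize}
\item Bids lie in $[0,b_2]$ and have no atoms above $0$. Bidders with $b_i<b_2$ bid $0$.
\item Bidder $1$ has expected payoff $b_1-b_2$, and all others have expected payoff $0$.
\item If $b_1>b_2$, then bidder $1$ has support $[0,b_2]$. If $b_1=b_2$ or $N=2$, then at least two bidders have support $[0,b_2]$.
\end{itemize}
Payoffs are continuous in positive bids, so a bidder with support $[0,b_2]$ is indifferent among all bids in $(0,b_2]$.

\begin{lemma}\label{lem:allpay}
Consider an equilibrium of this auction, and let $M=\E\max_ix_i$. If $b_1=b_2$, then $M\le\frac23\sum_i\E x_i$. If $b_1>b_2$, then $M\le\E x_1+\frac12\sum_{i\ge2}\E x_i$. If $N=2$, then $\E x_1\ge\E x_2$ and $M=\E x_1+\frac13\E x_2$.
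\end{lemma}
\begin{proof}
Scale so that $b_2=1$. Let $G_i$ be the distribution function of $x_i$, let $Q_i=\prod_{j\ne i}G_j$, and let $\omega_i$ be the probability that $i$ wins. Every bidder with payoff $0$ has $\E x_i=\omega_i$: either $b_i=1$, or both sides vanish.

Suppose that $b_1=1$. Then $\sum_i\E x_i=1$. Two bidders $i,j$ with full support have $Q_i(x)=Q_j(x)=x$ on $(0,1]$. So $\prod_kG_k(x)\ge Q_i(x)Q_j(x)=x^2$, and $M\le2/3$. For $N=2$ both bids are uniform, and $M=2/3$.

Suppose that $b_1>1$, and let $r=1/b_1$. Bidder $1$'s indifference gives $1-Q_1(x)=r(1-x)$ on $(0,1]$. Its payoff is $b_1\omega_1-\E x_1=b_1-1$, so
\[
\sum_{i\ge2}\E x_i=1-\omega_1=r(1-\E x_1)=r\int_0^1G_1(x)\,dx.
\]
Since $G_1$ is nondecreasing and $1-x$ is decreasing, Chebyshev's integral inequality gives
\[
M-\E x_1=\int_0^1G_1(x)(1-Q_1(x))\,dx=r\int_0^1(1-x)G_1(x)\,dx\le\frac r2\int_0^1G_1(x)\,dx.
\]
For $N=2$ we have $G_1(x)=Q_2(x)=x$, so $\E x_1=1/2$, $\E x_2=r/2$ and $M-\E x_1=r/6$.
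\end{proof}

\thmgap*
\begin{proof}
Scale so that $S=T$. Then $V_i=s_iT$ and $\beta\to0$.

In a mixed equilibrium of weighted winrate, Lemma~\ref{lem:br} shows that each producer almost surely occupies a single task. If producer $i$ deviates to a uniformly random task, it is alone with probability at least $1-(N-1)/T$, and is then picked with probability $1-o(1)$. So its equilibrium payoff is at least $(1-o(1))V_i$. Welfare is the sum of these payoffs and is at most $S$, which proves the first claim.

Now take any sequence of mixed winrate equilibria. It suffices to show that every subsequence has a further subsequence on which the claims hold. Let $\pi_i$ be producer $i$'s equilibrium winrate, so that $\sum_i\pi_i=T$. Let $P_{it}(x)$ be its probability of winning task $t$ with value $x\in[0,V_i]$.

\emph{Step 1: pricing the budget.} Let $\hat P_{it}$ be the least concave majorant of $P_{it}$ on $[0,V_i]$. Maximize $\sum_t\hat P_{it}(x_t)$ subject to $i$'s budget, and take an extreme point $x$ of the compact convex set of maximizers. If $\hat P_{it}(x_t)>P_{it}(x_t)$, then $x_t$ is interior to an interval on which $\hat P_{it}$ is affine. If there were two such tasks, we could transfer a little value between them in either direction. By optimality this would leave the objective unchanged, contradicting extremality. So there is at most one such task, and the maximum is at most $\pi_i+1$.

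By Lagrange duality for this concave program, there is $\lambda_i\ge0$ such that
\begin{equation}\label{eq:dual}
\lambda_iV_i+\sum_t\alpha_{it}\le\pi_i+1,\qquad\text{where }\alpha_{it}=\max_{0\le x\le V_i}\big(P_{it}(x)-\lambda_ix\big)\ge0.
\end{equation}
Here we used that replacing $P_{it}$ by $\hat P_{it}$ does not change $\alpha_{it}$. Define the regret $\varepsilon_{it}=\alpha_{it}-\E[P_{it}(v_{it})-\lambda_iv_{it}]\ge0$. By \eqref{eq:dual}, $\sum_t\varepsilon_{it}\le1$. The quantity $\alpha_{it}-P_{it}(x)+\lambda_ix$ is at least $0$ and at least $\lambda_ix-1$, so also
\begin{equation}\label{eq:tail}
\E(\lambda_iv_{it}-1)^+\le\varepsilon_{it}.
\end{equation}

\emph{Step 2: the prices are bounded above and away from zero.} By \eqref{eq:dual}, $\lambda_i\le2/s_i$. Fix $x>0$. By Markov's inequality, on a uniformly random task all rivals of $i$ have value below $x/2$ with probability at least $1-2/x$. As $\beta\to0$, it follows that
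\begin{equation}\label{eq:markov}
\frac1T\sum_tP_{it}(x)\ge1-\frac2x-o(1).
\end{equation}
Each producer $j$ can put value $4$ on $\lfloor V_j/4\rfloor$ random tasks, so $\pi_j/T\ge s_j/8-o(1)$. If $\lambda_i\to0$ along a subsequence, then \eqref{eq:dual} and \eqref{eq:markov} give $\pi_i/T\ge1-2/x-o(1)$ for every fixed $x$. These bounds contradict $\sum_j\pi_j=T$. Passing to a subsequence, we may assume that $\lambda_i\to1/b_i$ for each $i$, with $0<b_i<\infty$. The $b_i$ need not be in decreasing order.

\emph{Step 3: most tasks are close to an all-pay equilibrium.} Call task $t$ good if $\varepsilon_{it}\le T^{-1/2}$ for all $i$. At most $N\sqrt T$ tasks are not good. Let
\[
z_t=\big(\E v_{1t},\dots,\E v_{Nt},\ \E\max_iv_{it}\big).
\]
These vectors are uniformly bounded, by \eqref{eq:tail}. Let $K$ be the set of corresponding vectors for equilibria of the all-pay auction with prizes $b_i$. We claim that the distance from $z_t$ to $K$ tends to $0$ uniformly over good tasks.

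Take any sequence of good tasks, one from each of infinitely many of the games. By \eqref{eq:tail}, $\E(v_{it}-R)^+\to0$ for a constant $R$. So along a subsequence the $v_{it}$ converge in distribution to independent bounded variables $x_i$, and $z_t$ converges to $(\E x_1,\dots,\E x_N,\E\max_ix_i)$. We may also assume that $\E P_{it}(v_{it})\to\omega_i$, where $\sum_i\omega_i=1$.

Let $Q_i(x)=\Pr[\max_{j\ne i}x_j\le x]$. For $x\ge0$ and $\delta>0$, weak convergence and $\beta\to0$ give
\[
\liminf P_{it}(x+2\delta)\ge\Pr\Big[\max_{j\ne i}x_j<x+\delta\Big]\ge Q_i(x).
\]
The regrets tend to $0$, so letting $\delta\to0$ yields
\begin{equation}\label{eq:limit}
\omega_i-\frac{\E x_i}{b_i}\ge Q_i(x)-\frac{x}{b_i}\qquad\text{for all }x\ge0.
\end{equation}
Averaging over $x$ distributed as $x_i$ gives $\omega_i\ge\Pr[x_i=\max_jx_j]$. The left sides sum to $1$ and the right sides sum to at least $1$. So ties for the highest bid have probability $0$, and $\omega_i$ is bidder $i$'s probability of winning the auction. A bid of $x$ wins with probability at most $Q_i(x)$, so \eqref{eq:limit} says that $(x_1,\dots,x_N)$ is an equilibrium. The limit of $z_t$ thus lies in $K$, which proves the claim.

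\emph{Step 4: averaging over tasks.} Winrate is strictly increasing in a producer's own values, so budgets are almost surely spent. Hence $\frac1T\sum_tz_t=(s_1,\dots,s_N,\bar M)$, where $\bar M=\frac1T\sum_t\E\max_iv_{it}$. By Step 3, this vector is within $o(1)$ of the convex hull of $K$. The relations in Lemma~\ref{lem:allpay} are linear, and which of them applies depends only on the prizes. If the two largest prizes are equal, we get $\bar M\le2/3+o(1)$. If producer $i$ alone has the largest prize, we get $\bar M\le(1+s_i)/2+o(1)\le(1+s_1)/2+o(1)$. For $N=2$, we get $\bar M=s_1+s_2/3+o(1)$. Finally, \eqref{eq:star} and \eqref{eq:entropy} give $\bar M-\beta\log N\le\E W/S\le\bar M$.
\end{proof}

\section{Proofs for Section~\ref{sec:abstain}}\label{app:abstain}

\thmabstain*
\begin{proof}
\emph{Best responses.} Fix pure strategies for the rivals of producer $i$. Write $V=V_i$ and $u_t=u_t^{-i}$, and let $P_t(x)$ be the probability that $i$ is picked on task $t$ with value $x$. It is positive and nondecreasing in $x$. Let $g_t=P_t(V)(V-u_t)$ and $g=\max(0,\max_tg_t)$. For $0\le x\le V$,
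\begin{equation}\label{eq:margin}
P_t(x)(x-u_t)\le\frac xV\,g.
\end{equation}
This is clear if $x\le u_t$. Otherwise it follows from $0<x-u_t\le(x/V)(V-u_t)$ and $P_t(x)\le P_t(V)$.

By \eqref{eq:margin}, an allocation $x$ scores at most $g\sum_t(1+x_t)x_t/V\le(1+V)g$. If $g=0$, this bound is attained by abstaining everywhere. If $g>0$, it is attained by putting $V$ on a task with $g_t=g$ and abstaining elsewhere, and every best response must put $V$ on such a task. In either case no best response has a negative term, since the producer could abstain on that task.

\emph{Existence.} Let producers $1,\dots,\min(N,T)$ spend their budgets on distinct tasks, with no other answers given. Each of these producers scores $(1+V_i)V_i$, which is the most it could ever score. Every other producer has $g=0$. So this is an equilibrium.

\emph{Optimality.} Take any pure equilibrium. All answers on a task have the same value. Otherwise, since every answer has a positive probability of being picked, a lowest one would have $v_{it}<u_t^{-i}$ and a negative score. Let $y_t$ be this common value, with $y_t=0$ if the task is unanswered, and let $y=\min_ty_t$. Then $W=\sum_ty_t$.

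Consider a producer with $V_i>y$. On a task with $y_t=y$ we have $u_t^{-i}\le y<V_i$, so $g>0$. The producer therefore puts $V_i$ on one task and scores positively there. It is the only one to answer that task, because with equal answers its score would be $0$. So if $k$ producers have budgets above $y$, then $k$ distinct tasks have utilities $V_1,\dots,V_k$. Each of the other $T-k$ tasks has utility at least $y$, which is at least every remaining budget. Hence $W\ge V^*$. The bound \eqref{eq:star} also holds with abstention, so $W=V^*$.

\emph{A single entrant.} Under BTL, the entrant changes welfare by $\sum_tP_t(x_t)(x_t-u_t)$, summed over the tasks it answers. By \eqref{eq:margin}, this is at most $g$. In a best response no term is negative, and if $g>0$ then one term equals $g$. So every best response attains this maximum.
\end{proof}

\end{document}
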